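\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Counting Proof of the Hypercuboid Trade-off for Heterogeneous Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hypercuboid design of Woolsey, Chen and Ji is a coded MapReduce scheme for nodes with unequal storage. For computation load $r\ge2$, and with packets that split evenly into $r-1$ pieces, they showed that coding divides the communication load by $r-1$. They also showed that this load is within a factor $\frac{2r}{r-1}$ of the optimum, taken over Shuffle phases that deliver arbitrary intermediate values without error under the same file mapping and function assignment. We give a short, self-contained proof of both statements. One partition of the missing intermediate values gives the correctness of the scheme and both its coded and uncoded loads. The lower bound follows by ordering the nodes at random and counting transcripts. It uses neither entropy nor the geometry of the design, and it yields the smaller factor $\frac{r+1}{r-1}$. Our contribution is the simplicity of the proof: a known converse with a longer proof implies the factor $\frac{r}{r-1}$.
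\end{abstract}

\begin{IEEEkeywords}
Coded distributed computing, Communication load, Heterogeneity, Hypercuboid, Index coding
\end{IEEEkeywords}

\section{Introduction}

In MapReduce \cite{dean}, nodes compute intermediate values (IVs) from the files they store and then exchange them in a Shuffle phase. Li \emph{et al.} \cite{li} showed that storing each file at $r$ nodes allows one coded transmission to serve $r$ nodes. Their Coded Distributed Computing (CDC) scheme treats all nodes alike and needs $\binom Kr$ file batches for $K$ nodes.

Woolsey, Chen and Ji \cite{wcj} placed the files on an $r$-dimensional grid, the \emph{hypercuboid}, whose unequal sides accommodate unequal nodes. Their main result is an exact formula for the communication load, together with a guarantee that the load is within a factor $\frac{2r}{r-1}$ of the best possible for their file mapping and function assignment \cite[Theorems 3 and 5]{wcj}. The conference version \cite{wcjconf} uses essentially the same proof. The grid was later combined with unequal IV sizes in \cite{flcd}.

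The guarantee in \cite{wcj} comes from a recursive entropy bound, evaluated on an ordering of the nodes adapted to the grid. Another route is the general converse of Yu \emph{et al.} \cite[Lemma 1]{yu}, found independently by Krishnan, Natarajan and Lalitha \cite{umbrella} and applied to pre-set assignments by Wang and Wu \cite{wangwu}. It gives a better constant, through an induction on entropy bounds for subsets of nodes.

This paper makes two simplifications.
\begin{itemize}
\item First, we show that the packets of the scheme have equal size and partition the missing IVs. This single observation replaces the separate counts of requests and of transmissions in \cite{wcj}. Decoding becomes the recovery of one row of an array from its column sums.
\item Second, we prove the guarantee by the pigeonhole principle. The only property of the design that enters is that a missing IV is needed by one node and held by $r$ others. For the same assignments and zero-error recovery of arbitrary IVs, the factor improves from $\frac{2r}{r-1}$ to $\frac{r+1}{r-1}$, which tends to $1$ for all side lengths.
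\end{itemize}

The ingredients have clear precedents. The scheme is that of \cite{wcj}, and the exchange inside a node group goes back to \cite{jcm,li}. Decoding on behalf of the nodes one after another is the acyclic bound of index coding \cite{bbjk,arbab}. Wan, Tuninetti and Piantanida \cite{wtp} averaged that bound over all orderings for coded caching. Theirs is the closest argument to our converse; see also \cite[Sections II and V]{umbrella}. The proof in \cite{wcj} draws on this line of work but uses just one ordering. We evaluate the average by symmetry, as in the standard proof of the Caro--Wei bound \cite{alon}. No result from these works is assumed in our proofs.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:design} describes the design and states the theorems, and Section~\ref{sec:disc} compares the proofs. Section~\ref{sec:concl} concludes. The two appendices contain the complete proofs.

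\paragraph*{Notation Convention}
We write $[n]=\{1,\dots,n\}$. Sums of bit strings are bitwise XORs. Theorem numbers from \cite{wcj} refer to its arXiv version.

\section{Network Model and Problem Formulation}
\label{sec:model}

There are $K$ nodes, $N$ files and $Q$ functions. Function $q$ and file $n$ give an IV $v_{q,n}$ of $T$ bits. A node \emph{holds} all IVs of the files it stores. Each function $q$ is assigned to exactly one node, which we call the \emph{reducer} of $v_{q,1},\dots,v_{q,N}$. An IV is \emph{missing} if its reducer does not hold it. The computation load $r$ is the average number of nodes storing a file.

In a Shuffle phase, each node broadcasts a string of fixed length computed from the IVs it holds. Together these strings form the \emph{transcript}. The phase is \emph{valid} if, whatever the values of the IVs, every node can decode all IVs of its functions from the transcript and the IVs it holds. A transcript of $\ell$ bits gives the communication load $\ell/(QNT)$.

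\begin{defn}
Fix the file mapping and the function assignment. The optimal load $L^*$ is the infimum of the loads of valid Shuffle phases. The uncoded load is $L_{\rm u}=D/(QN)$, where $D$ is the number of missing IVs.
\end{defn}

\section{Hypercuboid Computing Approach}
\label{sec:design}

\subsection{3-Dimension Example}

Consider the $2\times2\times3$ network of \cite{wcj}, with one file at each of the $12$ grid points. Node $(i,a)$ stores the files whose $i$-th coordinate is $a$. The four nodes with $i\in\{1,2\}$ have two functions each, and the three nodes with $i=3$ have one each, so $Q=11$.

File $111$ is stored at nodes $(1,1)$, $(2,1)$ and $(3,1)$. Let their functions be $\{1,2\}$, $\{3,4\}$ and $\{5\}$. In row $i$ of an array, list the IVs that node $(i,1)$ is missing along the line through $111$ in direction $i$:
\[
\begin{pmatrix}
0 & v_{1,211} & v_{2,211}\\
v_{3,121} & 0 & v_{4,121}\\
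v_{5,112} & v_{5,113} & 0
\end{pmatrix}.
\]
Node $(j,1)$ knows every row but the $j$-th and broadcasts the sum of column $j$. Each node then solves for its own row. Doing this at all $12$ points delivers the $72$ missing IVs with $36$ transmissions, for a load of $\frac{36}{11\cdot12}=\frac3{11}$.

\subsection{General Heterogeneous Scheme}
\label{sec:scheme}

Fix integers $r\ge2$, $m_1,\dots,m_r\ge2$ and $\eta\ge1$. Let $\lambda$ be a positive common multiple of $m_1-1,\dots,m_r-1$, and put
\[
G=[m_1]\times\dots\times[m_r],\qquad S=\sum_{i=1}^r\frac{m_i}{m_i-1}.
\]

\textbf{Node Grouping}: The nodes are the pairs $(i,a)$ with $i\in[r]$ and $a\in[m_i]$. The \emph{group} of a point $x\in G$ consists of the $r$ nodes $(i,x_i)$.

\textbf{File Mapping}: Each point $x\in G$ carries $\eta$ files, which are stored at exactly the nodes of its group. Thus $N=\eta|G|$, and the computation load is $r$.

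\textbf{Function Assignment}: Node $(i,a)$ has $\lambda/(m_i-1)$ functions. Thus $Q=\lambda S$.

\textbf{Shuffle Method}: For $y\in G$ and $i\in[r]$, the \emph{packet} $P_i(y)$ consists of the IVs whose reducer is $(i,y_i)$ and whose file lies at a point differing from $y$ in coordinate $i$ and in no other. There are $m_i-1$ such points, so every packet contains
\begin{equation}
\label{eq:size}
(m_i-1)\cdot\eta\cdot\frac{\lambda}{m_i-1}=\eta\lambda
\end{equation}
IVs. Cut each packet into $r-1$ pieces of equal length. Let $A(y)$ be an $r\times r$ array with zero diagonal whose $i$-th row contains the pieces of $P_i(y)$. For every $y$ and $j$, node $(j,y_j)$ broadcasts the sum of column $j$ of $A(y)$.

As in \cite{wcj}, we assume that the cutting is possible, that is, $r-1$ divides $\eta\lambda T$.

\begin{remark}
This is the general scheme of \cite{wcj}, written in coordinates. The four steps are called there Node Grouping 2, NG File Mapping, Function Assignment 2 and NG Shuffle Method, with $\eta=\eta_1$ and $\lambda=\eta_2Y$. Our packets are the sets $\mathcal V^{\{z\}}_{\mathcal T_\alpha\setminus z}$, and our column sums are the multicast messages. In \cite{wcj} a side length $m_p$ is listed once, with multiplicity $r_p$, so $S$ appears as $\sum_p r_pm_p/(m_p-1)$.
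\end{remark}

\subsection{Achievable Trade-off between Computation and Communication Loads}

\begin{theorem}
\label{thm:load}
For the design of Section~\ref{sec:scheme}, with $r-1$ dividing $\eta\lambda T$, the Shuffle Method is valid. The uncoded load $L_{\rm u}$ and the load $L_{\rm c}$ of the Shuffle Method are
\[
L_{\rm u}=\frac rS,\qquad L_{\rm c}=\frac{L_{\rm u}}{r-1}=\frac{r}{(r-1)S}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:load}.
\end{IEEEproof}

These are Theorems 2 and 3 of \cite{wcj}. If every $m_i$ equals $K/r$, then $S=\frac{rK}{K-r}$ and $L_{\rm c}=\frac{K-r}{K(r-1)}$, which is the homogeneous result \cite[Theorem 1]{wcj}.

\subsection{Optimality}

\begin{theorem}
\label{thm:opt}
Suppose that every file is stored at exactly $r\geq1$ nodes and every function is assigned to exactly one node. Then $L^*\ge L_{\rm u}/(r+1)$. In particular, in the setting of Theorem~\ref{thm:load},
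\begin{equation}
\label{eq:gap}
L^*\le L_{\rm c}\le\frac{r+1}{r-1}\,L^*\le\frac{2r}{r-1}\,L^*.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:opt}.
\end{IEEEproof}

The bound $L_{\rm c}\le\frac{2r}{r-1}L^*$ is Theorem 5 of \cite{wcj}. For the example above, that theorem gives $L^*\ge\frac1{11}$, while Theorem~\ref{thm:opt} gives $L^*\ge\frac3{22}$.

\section{Discussions}
\label{sec:disc}

This section compares the arguments. The proofs do not depend on it.

\subsection{Comparison with the Original Proof}

For achievability, \cite{wcj} counts transmissions by group, counts requests by node, and checks correctness in four parts. Once the packets are seen to partition the missing IVs, one count gives both loads, and the same partition shows that every request is met.

For the converse, Appendix~\ref{app:opt} calls an IV \emph{early} if its reducer precedes all of its holders, and charges the transcript for each early IV. In these terms, \cite{wcj} places the nodes $(1,1),\dots,(1,m_1)$ first. They hold every file between them, so the early IVs are just half of the IVs that these nodes are missing, which is $D/(2r)$ in total. This explains the constant in \cite{wcj}. A random ordering gives $D/(r+1)$ on average, with no sum to evaluate.

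\begin{remark}
In \cite{wcj} the load is measured by the entropy of the transcript $Z$, and the bound is evaluated for independent uniform IVs. Our argument covers that measure too. With the other IVs fixed, Appendix~\ref{app:opt} shows that $Z$ determines the $E$ early IVs, so $H(Z)\ge ET$.
\end{remark}

\begin{remark}
We do not need the auxiliary entropy bound \cite[Theorem 4]{wcj}, but it also has a brief proof. Number the nodes in any order. Let $U_k$ be the IVs held by node $k$, let $R_k$ be the IVs of its functions, and put $C_k=(U_1,R_1,\dots,U_{k-1},R_{k-1},U_k)$. Apply the chain rule to $I(Z;U_1,R_1,\dots,U_K,R_K)$ and drop the terms for the $U_k$. Since $Z$ and $U_k$ determine $R_k$, we obtain the bound
\[
H(Z)\ge\sum_{k=1}^K I(Z;R_k\mid C_k)=\sum_{k=1}^K H(R_k\mid C_k).
\]
\end{remark}

\subsection{Comparison with the General Converse}

Let $a_{t,d}$ count the IVs held by exactly $t$ nodes and needed by exactly $d$ other nodes. The converse of \cite{yu,umbrella} states that
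\[
L^*\ge\frac1{QN}\sum_{t,d\ge1}\frac{d}{t+d-1}\,a_{t,d}.
\]
For the hypercuboid this gives $L^*\ge L_{\rm u}/r$, and hence the factor $\frac r{r-1}$. Theorem~\ref{thm:opt} is therefore not a new lower bound. The stronger bound uses the fact that the senders are themselves nodes with partial knowledge. Our proof ignores who sends what, and so avoids the induction over subsets of senders. What remains is still stronger than the guarantee of \cite{wcj}.

\section{Conclusions and Future Directions}
\label{sec:concl}

The load formula of the hypercuboid design follows from one partition, and its optimality guarantee from one random ordering. For the fixed assignments of Theorem~\ref{thm:load}, the two arguments give $\frac{L_{\rm u}}{r+1}\le L^*\le\frac{L_{\rm u}}{r-1}$. They do not determine $L^*$ exactly. Nor do they address the question, raised in \cite{wcj}, of the best load when only the capacities of the nodes are prescribed.

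\appendices

\section{Proof of Theorem~\ref{thm:load}}
\label{app:load}

Every IV in a packet is missing. Conversely, take a missing IV with reducer $(i,a)$ and file at $x$, so that $x_i\ne a$. It lies in exactly one packet, namely $P_i(y)$, where $y$ is $x$ with its $i$-th coordinate changed to $a$. The $r|G|$ packets therefore partition the missing IVs. By \eqref{eq:size}, $D=r|G|\eta\lambda=r\lambda N$, and so $L_{\rm u}=r\lambda/Q=r/S$.

Fix $y$ and $j$. For $i\ne j$, the files used in $P_i(y)$ have $j$-th coordinate $y_j$. Hence node $(j,y_j)$ knows every row of $A(y)$ except row $j$. The diagonal is zero, so it can compute the sum of column $j$. Subtracting the known rows from the vector of column sums gives it row $j$, which is $P_j(y)$. Every packet thus reaches its reducer, and the method is valid. Each array delivers $r(r-1)$ pieces at the cost of $r$ pieces, so $L_{\rm c}=L_{\rm u}/(r-1)$. \hfill$\blacksquare$

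\section{Proof of Theorem~\ref{thm:opt}}
\label{app:opt}

Given an ordering of the nodes, call an IV \emph{early} if its reducer comes strictly before every node that holds it. A missing IV has a reducer and $r$ holders, all distinct. In a uniformly random ordering it is therefore early with probability $\frac1{r+1}$. Fix an ordering with $E\ge D/(r+1)$ early IVs.

Take a valid Shuffle phase with $\ell$ bits, and fix the values of all IVs that are not early. We can recover the early IVs from the transcript by running the decoders of the nodes in order. Indeed, when we reach a node, each IV it holds is either fixed or early. If it is early, its reducer came before, so we have already decoded it. We thus know the whole input of this node's decoder, and we obtain all IVs of its functions.

The $2^{ET}$ values of the early IVs therefore give distinct transcripts. Hence $\ell\ge ET\ge DT/(r+1)$, that is, $L^*\ge L_{\rm u}/(r+1)$. Together with $L^*\le L_{\rm c}=L_{\rm u}/(r-1)$ and $r+1\le2r$, this gives \eqref{eq:gap}. \hfill$\blacksquare$

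\begin{thebibliography}{13}

\bibitem{dean}
J.~Dean and S.~Ghemawat, ``MapReduce: Simplified data processing on large clusters,'' \emph{Commun. ACM}, vol.~51, no.~1, pp.~107--113, 2008.

\bibitem{li}
S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp.~109--128, 2018.

\bibitem{wcj}
N.~Woolsey, R.-R. Chen, and M.~Ji, ``A new combinatorial coded design for heterogeneous distributed computing,'' arXiv:2007.11116, 2020; also in \emph{IEEE Trans. Commun.}, 2021.

\bibitem{wcjconf}
N.~Woolsey, R.-R. Chen, and M.~Ji, ``Coded distributed computing with heterogeneous function assignments,'' arXiv:1902.10738, 2019.

\bibitem{flcd}
N.~Woolsey, X.~Wang, R.-R. Chen, and M.~Ji, ``FLCD: A flexible low complexity design of coded distributed computing,'' arXiv:2008.05631, 2020.

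\bibitem{yu}
Q.~Yu, S.~Li, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``How to optimally allocate resources for coded distributed computing?'' arXiv:1702.07297, 2017.

\bibitem{umbrella}
P.~Krishnan, L.~Natarajan, and V.~Lalitha, ``An umbrella converse for data exchange: Applied to caching, computing, and shuffling,'' arXiv:2010.10459, 2020.

\bibitem{wangwu}
Y.~Wang and Y.~Wu, ``Coded distributed computing with pre-set assignments of data and output functions,'' arXiv:2201.06300, 2022.

\bibitem{jcm}
M.~Ji, G.~Caire, and A.~F. Molisch, ``Fundamental limits of caching in wireless D2D networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~2, pp.~849--869, 2016.

\bibitem{bbjk}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp.~1479--1494, 2011.

\bibitem{arbab}
F.~Arbabjolfaei, B.~Bandemer, Y.-H. Kim, E.~\c{S}a\c{s}o\u{g}lu, and L.~Wang, ``On the capacity region for index coding,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013.

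\bibitem{wtp}
K.~Wan, D.~Tuninetti, and P.~Piantanida, ``On the optimality of uncoded cache placement,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2016, pp.~161--165; arXiv:1511.02256.

\bibitem{alon}
N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.

\end{thebibliography}

\end{document}
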